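\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\artanh}{artanh}

\title{A Complexity Dichotomy for General KDE Mode Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the cost of finding the mode of a high-dimensional kernel density estimate depends on the kernel. The relevant parameter is the \emph{steepness} $L$: the largest slope of the kernel on a log-log plot, above height roughly $1/n$. For every non-increasing radial kernel, we find a $(1-\epsilon)$-approximation on $n$ points in $\R^d$ in time $n^3d\,(L/\epsilon)^{O(L/\epsilon)}$. Earlier methods had an exponent of at least $L\log n$. We then prove lower bounds, assuming that 3SAT has no randomized $2^{N^{1-\Omega(1)}}$ time algorithm. Together these give a dichotomy for a class containing all the standard kernels: mode finding takes almost polynomial time if and only if $L\le \log^{1+o(1)}n$. For the box, Epanechnikov, biweight, triweight and tricube kernels we obtain an optimal inapproximability result. Any data point is a factor $n$ approximation, and no polynomial time algorithm achieves a factor $n^{1-\eta}$ for any $\eta>0$.
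\end{abstract}

\section{Introduction}

Let $M\subset\R^d$ be a set of $n$ points and let $\kappa:[0,\infty)\to[0,1]$ be a non-increasing function with $\kappa(0)=1$. Up to normalization, the \emph{kernel density estimate} (KDE) of $M$ is
\[
\K_M(x)=\sum_{m\in M}\kappa(\norm{x-m}^2).
\]
The mode finding problem asks for a point at which $\K_M$ is close to $\OPT=\sup_x\K_M(x)$. We call $x$ an \emph{$\epsilon$-approximate mode} if $\K_M(x)\ge(1-\epsilon)\OPT$, and a \emph{factor $F$ approximation} if $\K_M(x)\ge\OPT/F$. Every point of $M$ is a factor $n$ approximation.

In practice the problem is attacked with the mean-shift heuristic, usually with the Gaussian or the Epanechnikov kernel \citep{CM02}. For the box kernel it is the \emph{densest ball} problem: cover as many points as possible with one unit ball. These kernels are nearly interchangeable for statistical purposes. We show that their mode finding problems are of very different difficulty.

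\subsection{Prior Work}

\citet{LLMPT21} obtained a quasi-polynomial time algorithm for the Gaussian kernel by random projection. \citet{LMW23} extended this approach to \emph{relative-distance smooth} kernels, with running time $\exp(\tilde O(\log^3n/\epsilon^2))$ for the logistic and sigmoid kernels, among others. Their analysis is driven by a bound $L$ on $-t\kappa'(t)/\kappa(t)$.

A second approach uses the universal approximate centers of \citet{Shen19}. These are $n^{\tilde O(1/\eta)}$ candidates, one of which is within a factor $1+\eta$ as close to every data point as the mode is. Taking $\eta\approx\epsilon/L$ gives time $d\cdot n^{\tilde O(L/\epsilon)}$. In both approaches the exponent is at least the \emph{product} of $L$ and $\log n$.

Known lower bounds concern the box kernel. \citet{BES02} proved that densest ball is NP-hard to approximate within a constant slightly larger than one. \citet{GSSV25} showed, under the Small Set Expansion hypothesis, that finding a dense ball stays hard when any constant factor of the coverage may be lost. Luo et al., who gave an NP-hardness proof for accuracy $1/n$, asked which kernels admit polynomial time algorithms. They also asked for stronger inapproximability for the box kernel, and for any hardness result for a kernel used in practice or a relative-distance smooth kernel.

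\subsection{Our Results}

For $z\ge1$, define the \emph{steepness} $L_\kappa(z)$ as the smallest $L\ge1$ for which
\[
t\mapsto t^L\max\{\kappa(t),1/z\}\quad\text{is non-decreasing on }(0,\infty),
\]
or $\infty$ if there is none. For differentiable $\kappa$ this is the supremum of $-t\kappa'(t)/\kappa(t)$ over the range where $\kappa(t)>1/z$, or $1$ if that is larger. So it is essentially the parameter of Luo et al. Our first result removes the factor $\log n$ from the exponent. It needs no convexity or higher smoothness.

\begin{theorem}\label{thm:alg}
Let $0<\epsilon\le1/2$ and let $L\ge L_\kappa(2n/\epsilon)$ be given. An $\epsilon$-approximate mode can be found, with probability at least $0.9$, in time
\[
n^3d\cdot(L/\epsilon)^{O(L/\epsilon)}.
\]
The same holds for mixtures $\sum_m c_m\kappa(\norm{x-m}^2/h_m^2)$ with arbitrary positive weights $c_m$ and bandwidths $h_m$.
\end{theorem}

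Our second result shows that steepness causes hardness for each individual kernel. Call $\kappa$ \emph{regular with exponent $\beta$} if it is efficiently computable, $\log\kappa(e^y)$ is concave in $y$ (the value $-\infty$ is allowed), and the limit
\[
\beta=\lim_{z\to\infty}\frac{\log L_\kappa(z)}{\log\log z}\in[0,\infty]
\]
exists. All kernels in Table~\ref{tab} are regular. The lower bounds assume the randomized Almost-Exponential Time Hypothesis (Almost-ETH), which is stated in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:dich}
Let $\kappa$ be regular with exponent $\beta$.
\begin{enumerate}
\item If $\beta<\infty$, then for fixed $\epsilon$ an $\epsilon$-approximate mode can be found in time $d\exp(\log^{\max(1,\beta)+o(1)}n)$. If $\kappa$ is positive everywhere, then $\beta\le1$.
\item Let $1\le a<\min(\beta,2)$ and $0<b<2-a$. Under randomized Almost-ETH, no algorithm finds a factor $\exp(\log^bn)$ approximation in time $\exp(O(\log^an))$.
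\end{enumerate}
\end{theorem}

Thus almost polynomial time, meaning $n^{\log^{o(1)}n}$, is possible exactly when $\beta\le1$. The exponent $\max(1,\beta)$ is optimal whenever $\beta\le2$. The same proof gives a relative-distance smooth kernel whose complexity is $\exp(\log^{2\pm o(1)}n)$, so quasi-polynomial time is necessary for the class of Luo et al.

For the compactly supported kernels used in practice, we show that the trivial approximation factor is essentially the best possible.

\begin{theorem}\label{thm:box}
Suppose that $\kappa(t)=0$ for $t>1$, and that $\kappa(1-y)\ge y^C$ for some constant $C$ and all small $y>0$. Under randomized Almost-ETH, no algorithm finds a factor
\[
n/\exp(\log^{0.99}n)
\]
approximation in polynomial time, or even in time $\exp(O(\log^{1.02}n))$.
\end{theorem}

This covers the box, triangle, Epanechnikov, biweight, triweight and tricube kernels. In particular, it raises the hardness of densest ball from constant factors to $n^{1-o(1)}$. One question of Luo et al.\ is not fully settled here: for the Gaussian, logistic and sigmoid kernels we reach time $n^{O(\log\log n)}$, and we do not know whether polynomial time is possible.

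\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Kernel & $\kappa(t)$ & $L_\kappa(n)$ & Result for fixed $\epsilon$\\
\midrule
Cauchy & $1/(1+t)$ & $1$ & time $O(n^3d)$\\
(Generalized) Gaussian & $e^{-t^\alpha}$, $\alpha>0$ & $\Theta(\log n)$ & time $d\,n^{O(\log\log n)}$\\
Logistic, sigmoid & $\cosh^{-2}(\sqrt t/2)$, $1/\cosh\sqrt t$ & $\Theta(\log n)$ & time $d\,n^{O(\log\log n)}$\\
Bump, $p\ge1$ & $e^{1-(1-t)^{-p}}\,\mathbf 1[t<1]$ & $\Theta(\log^{1+1/p}n)$ & $\exp(\log^{1+1/p\pm o(1)}n)$, tight\\
Epanechnikov & $\max(0,1-t)$ & $n-1$ & factor $n^{1-o(1)}$ is hard\\
Box & $\mathbf 1[t\le1]$ & $\infty$ & factor $n^{1-o(1)}$ is hard\\
\bottomrule
\end{tabular}
\caption{Consequences for common kernels. Lower bounds assume randomized Almost-ETH.}
\label{tab}
\end{table}

\paragraph{Paper Structure.} Section~\ref{sec:prelim} fixes conventions and states two known facts. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:steep} proves the dichotomy, and Section~\ref{sec:box} proves Theorem~\ref{thm:box}. All lemmas are proved in Appendix~\ref{app}.

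\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Logarithms are natural and $\norm\cdot$ is the Euclidean norm. Theorem~\ref{thm:alg} counts arithmetic operations and kernel evaluations. In the lower bounds, inputs are rational, algorithms may err with probability $1/3$, and running times may be multiplied by any polynomial in the input length. A kernel is \emph{efficiently computable} if, for rational $t$, we can compute $\kappa(t)$ to error $2^{-j}$ in time polynomial in $j$ and the length of $t$. In Sections~\ref{sec:steep} and~\ref{sec:box}, hidden constants may depend on the kernel, and instances are assumed to be large.

\paragraph{Complexity Assumption.} \emph{Randomized Almost-ETH} states that there is no $c>0$ for which 3SAT on $N$ variables has a bounded-error algorithm with running time $O(2^{N^{1-c}})$. This is the randomized form of a hypothesis of \citet{Man}, proposed after a refutation of the Exponential Time Hypothesis was announced in 2026. We do not use the latter hypothesis. Sparsification and the PCP theorem of \citet{Din07} give the following; see \citet[Lemma 4 and Theorem 6]{Man}.

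\begin{fact}\label{fact:gap}
Under randomized Almost-ETH, there are constants $\epsilon_0>0$ and $\Delta$ such that the following problem has no bounded-error algorithm with running time $\exp(O(N^{1-c}))$, for any $c>0$. The input is a 3CNF formula $\varphi$ on $N$ variables, each occurring in at least one and at most $\Delta$ clauses. Decide whether $\varphi$ is satisfiable (\textsc{yes}), or every assignment violates at least $\epsilon_0N$ clauses (\textsc{no}).
\end{fact}

\paragraph{Sampling a KDE.} Both reductions build a distribution and then sample from it. The next fact controls the sample at all locations at once.

\begin{fact}\label{fact:vc}
Let $m_1,\dots,m_n$ be independent copies of a random vector $m\in\R^d$, and fix a Borel set $A$. With probability at least $1-1/n$, for all $x\in\R^d$,
\[
\sum_{i:\,m_i\in A}\kappa(\norm{x-m_i}^2)\le2n\,\E\big[\mathbf 1_A(m)\,\kappa(\norm{x-m}^2)\big]+O(d\log n).
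\]
\end{fact}

For indicator functions of balls, this follows from the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL05}, as balls have VC dimension $d+1$. The general case follows by integrating over the superlevel sets of $\kappa$.

\section{A Random Walk for Approximating the Mode}\label{sec:alg}

We work with the general mixture in Theorem~\ref{thm:alg}. Put $\delta=\epsilon/2$ and
\[
g_m(t)=c_m\max\{\kappa(t/h_m^2),\delta/n\},\qquad G(x)=\sum_{m\in M}g_m(\norm{x-m}^2),\qquad p_x(m)=\frac{g_m(\norm{x-m}^2)}{G(x)}.
\]
By the definition of steepness,
\begin{equation}\label{eq:steep}
g_m(T)\le g_m(t)\le(T/t)^Lg_m(T)\qquad\text{for }0<t\le T.
\end{equation}
The function $G$ is upper semicontinuous, and projecting onto the convex hull of $M$ does not decrease it. So it has a maximizer $x^*$. Call $x$ \emph{good} if $G(x)\ge(1-\delta)G(x^*)$, and \emph{bad} otherwise. Now $G$ exceeds the original mixture by at most $\delta\max_mc_m\le\delta\,\OPT$, so every good point is an $\epsilon$-approximate mode.

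If a data point is farther from $x$ than from $x^*$, then a short step toward it brings $x$ closer to $x^*$. This idea is behind the constructions of \citet{BC03} and \citet{Shen19}. We use it in the following form.

\begin{lemma}\label{lem:step}
Let $D=\norm{x-x^*}^2$, $t=\norm{x^*-m}^2$ and $T=\norm{x-m}^2$, and suppose $D\le t<T$. If $D/2\le u\le D$ and $x'=x+(u/T)(m-x)$, then $T\le4t$ and $\norm{x'-x^*}^2\le D\,(t/T)^{1/4}$.
\end{lemma}

Trying all data points costs a factor $n$ per step. Algorithm~\ref{alg} instead samples the point from $p_x$. A point can be much less likely under $p_x$ than under $p_{x^*}$ only if $T/t$ is large, and then Lemma~\ref{lem:step} gives correspondingly large progress. As a result, the likelihood ratios telescope along the walk. We set
\[
B=4^L(2L/\delta)^{8L},\qquad\tau=\lceil\log(2B)/\delta\rceil,\qquad J=\lceil\log_2(72L^4/\delta^4)\rceil.
\]

\begin{algorithm}[h]
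\caption{Kernel-Weighted Walk}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Two points $m_0,m_1\in M$.
\STATE Choose uniformly at random bits $b_1,\dots,b_\tau$ and an integer sequence $0\le e_1\le\dots\le e_\tau\le J$.
\STATE Set $x_0=m_0$.
\FOR{$i=1,\dots,\tau$}
\STATE Draw $a_i\in M$ from $p_{x_{i-1}}$. Let $T_i=\norm{x_{i-1}-a_i}^2$ and $u_i=2^{-e_i}\norm{m_0-m_1}^2$.
\STATE If $b_i=1$ and $T_i>u_i$, set $x_i=x_{i-1}+(u_i/T_i)(a_i-x_{i-1})$. Otherwise set $x_i=x_{i-1}$.
\ENDFOR
\STATE Return the point among $x_0,\dots,x_\tau$ with the largest value of $G$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
For some $m_0,m_1\in M$, Algorithm~\ref{alg} returns a good point with probability at least $2^{-2\tau-J}/(2B)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run Algorithm~\ref{alg} independently $\lceil6B\,2^{2\tau+J}\rceil$ times for each of the $n^2$ pairs, and keep the output with the largest value of $G$. By Lemma~\ref{lem:walk}, it is good with probability at least $1-e^{-3}$. One run takes time $O(\tau nd)$, and $\tau=O((L/\epsilon)\log(L/\epsilon))$.
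\end{proof}

\section{Hardness Results for Steep Kernels}\label{sec:steep}

The lower bound does not need regularity. It only needs the kernel to fall quickly somewhere.

\begin{definition}[$\beta$-steep kernel]
A kernel is \emph{$\beta$-steep} if there is a constant $C$ such that, for every large integer $s$, some $t\in[e^{-Cs},e^{Cs}]$ satisfies
\[
\kappa(t)\ge e^{-Cs}\qquad\text{and}\qquad\kappa\big((1+s^{1-\beta})t\big)\le e^{-s}\kappa(t).
\]
\end{definition}

\begin{theorem}\label{thm:steep}
Let $\kappa$ be efficiently computable and $\beta$-steep, with $1<\beta<2$. Let $1\le a<\beta$ and $0<b<2-\beta$. Under randomized Almost-ETH, no algorithm finds a factor $\exp(\log^bn)$ approximation in time $\exp(O(\log^an))$.
\end{theorem}

The data will be a sparse random subset of a scaled hypercube $\{\pm h\}^d$. We tune $h$ so that the KDE of the whole cube is large only near the points $h\rho z$, for $z\in\{\pm1\}^d$ and a small $\rho$. The data points that contribute there look like very noisy copies of $z$. We keep only those that look like noisy copies of a satisfying assignment. As in birthday repetition \citep{AIM14}, such a test is reliable once $\rho^4d$ is large.

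To do the tuning for an arbitrary kernel, we bound it by a Gaussian that nearly touches it. For $|\mu|<1$ let
\[
I(\mu)=\mu\artanh\mu-\log\cosh(\artanh\mu)=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}.
\]

\begin{lemma}\label{lem:major}
Let $\kappa$ be as in Theorem~\ref{thm:steep}. Given $s$, we can compute in time $e^{O(s)}$ an integer $d\in[s^\beta/32,s^\beta]$, rationals $h>0$ and $\rho^2=\Theta(s^{1-\beta})$, and (to within a factor $2$) a number $\kappa_0$, with the following properties. Writing $\lambda=\artanh(\rho)/\rho$ and $V=\kappa_0e^{-dI(\rho)}$, we have $V\ge e^{-O(s)}$, $\kappa(h^2d(1-\rho^2))\ge\kappa_0$, and
\begin{equation}\label{eq:major}
\kappa(h^2y)\le O(\kappa_0)\,e^{-\frac\lambda2(y-d(1-\rho^2))}+Ve^{-s/2}\qquad\text{for all }y\ge0.
\end{equation}
\end{lemma}

Let $\varphi$ be as in Fact~\ref{fact:gap}, with $c_\varphi$ clauses. Apply Lemma~\ref{lem:major} with $s=\lceil(100\Delta N)^{1/\beta}\rceil$, so that $3c_\varphi\le d=O(N)$. Give each literal occurrence in $\varphi$ its own coordinate of $\R^d$. Two occurrences \emph{conflict} if they lie in the same clause or are negations of each other. Define
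\[
Q(z)=\sum_{\text{occurrences }i}\frac{1+z_i}2-\sum_{\text{conflicts }\{i,j\}}\frac{1+z_i}2\cdot\frac{1+z_j}2 .
\]
View $z\in\{\pm1\}^d$ as selecting the occurrences with $z_i=1$. Dropping one member of a selected conflicting pair does not decrease $Q$. So the maximum of $Q$ on the cube is the size of the largest conflict-free set, which is the largest number of clauses that can be satisfied together. Let
\[
A=\{m\in\{\pm1\}^d:Q(m/\rho)\ge c_\varphi-\epsilon_0N/2\},\qquad F(x)=\E\big[\mathbf 1_A(m)\,\kappa(h^2\norm{x-m}^2)\big],
\]
where $m$ is uniform on $\{\pm1\}^d$.

\begin{lemma}\label{lem:cube}
In the \textsc{yes} case, $F(x)=\Omega(V/\sqrt d)$ for some $x$. In the \textsc{no} case, $F(x)\le Ve^{-\Omega(s^{2-\beta})}$ for all $x$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:steep}]
Choose $n_0=e^{O(s)}$ with $n_0V\ge e^s$. Draw $n_0$ uniform points of the cube, keep those in $A$, and multiply them by $h$ to form $M$. Since $s=o(d)$, they are distinct with high probability. If $M$ is empty, answer \textsc{no}.

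In the \textsc{yes} case, Lemma~\ref{lem:cube} and a Chernoff bound give $\OPT=\Omega(n_0V/\sqrt d)$ with high probability. As $|M|\le n_0$, the assumed algorithm finds a point of value at least $n_0Ve^{-O(s^b)}$. In the \textsc{no} case, Fact~\ref{fact:vc} gives $\OPT\le n_0Ve^{-\Omega(s^{2-\beta})}$ with high probability. Since $b<2-\beta$, evaluating $\K_M$ at the output separates the two cases. The total time is $\exp(O(s^a))=\exp(O(N^{a/\beta}))$, contradicting Fact~\ref{fact:gap}.
\end{proof}

\subsection{Regular and Relative-Distance Smooth Kernels}

For regular kernels, the two notions of steepness agree.

\begin{lemma}\label{lem:reg}
If $\kappa$ is regular with exponent $\beta>1$, then $\kappa$ has bounded support and is $\beta'$-steep for every $1<\beta'<\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Part 1 follows from Theorem~\ref{thm:alg} and the first claim of Lemma~\ref{lem:reg}. For part 2, choose $\beta'$ with $a<\beta'<\min(\beta,2-b)$ and apply Lemma~\ref{lem:reg} and Theorem~\ref{thm:steep}.
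\end{proof}

Luo et al.\ call $\kappa$ relative-distance smooth if $c_1t^{d_1}-q_1\le-t\kappa'(t)/\kappa(t)\le c_2t^{d_2}$ for positive constants $c_1,d_1,q_1,c_2,d_2$. Here is a hard example. Let $\chi(u)=\max\{0,1-\mathrm{dist}(u,\bigcup_{j\ge2}[2^j,2^j+1])\}$ and
\[
\kappa(t)=\exp\Big(-\int_0^t\big(\min\{1,u\}+u\chi(u)\big)\,du\Big).
\]
Then $t-1\le-t\kappa'(t)/\kappa(t)\le2t^2$ and $\kappa(t)\le e^{1-t}$. So $\kappa$ is relative-distance smooth and $L_\kappa(n)=O(\log^2n)$. If $t=2^j\in[s,2s)$, then $\kappa(t)\ge e^{-O(s)}$ and $\kappa((1+1/s)t)\le\kappa(t+1)\le e^{-s}\kappa(t)$. Hence $\kappa$ is $\beta$-steep for all $\beta\le2$. By Theorems~\ref{thm:alg} and~\ref{thm:steep}, its complexity for fixed $\epsilon$ is $\exp(\log^{2\pm o(1)}n)$.

\section{Hardness Results for Box and Epanechnikov Kernels}\label{sec:box}

For points on a sphere, a ball is the same as a halfspace. So we look for a random vector that has a heavy tail in some direction in the \textsc{yes} case, and far lighter tails in every direction in the \textsc{no} case. Given $\varphi$ as in Fact~\ref{fact:gap}, set
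\[
q=\lceil N^{1/100}\rceil,\qquad w=q^{31},\qquad k=q^{35},\qquad R=q^{61},\qquad n=2^{\lfloor q^{97}/7\rfloor}.
\]
We have not optimized these exponents.

We start from a graph on partial assignments. The graph and the argument that counts literals are due to \citet{Man}, and the idea of subsampling it is due to \citet{CCK17}. We need a density bound for very small subgraphs, so we include a proof.

\begin{lemma}\label{lem:graph}
In time $\exp(O(q^{95}))$ we can sample a bipartite graph $E\subseteq[\nu]\times[\nu]$, with $k\le\nu\le\exp(O(q^{95}))$, such that the following holds with probability $1-o(1)$. In the \textsc{yes} case, $E$ contains a complete $k\times k$ subgraph. In the \textsc{no} case, every $w\times w$ subgraph has fewer than $w^2/(4q^2)$ edges.
\end{lemma}

Give each vertex a random sign, and each edge the product of the signs of its ends. All $k^2$ edges of a complete subgraph are positive with probability at least $4^{-k}$, which is a heavy tail. The next lemma shows that a locally sparse graph has nothing comparable in any direction. Sharp general tail bounds for such bilinear forms are due to \citet{Lat99}, and \citet{BBH12} related heavy directions to rank-one matrices to prove hardness of the $2\to4$ norm.

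\begin{lemma}\label{lem:chaos}
Suppose every $w\times w$ subgraph of $E$ has fewer than $w^2/(4q^2)$ edges. Let $X$ be a matrix supported on $E$ with $\norm X_F\le1$. For independent uniform $\sigma,\sigma'\in\{\pm1\}^\nu$,
\[
\E\exp\big(\tfrac q3\,\sigma^\top X\sigma'\big)\le\exp(2q^4w)=e^{2k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Fix a graph with the properties in Lemma~\ref{lem:graph}. Let $v\in[-1,1]^E$ be the average of $R$ independent copies of $(\sigma_i\sigma'_j)_{(i,j)\in E}$. We pad $v$ so that its norm is almost constant. Put $H=\nu^2+k^2-1$ and let $\zeta$ be a vector of $H\log_2n$ independent random signs. Since $\norm v^2\le\nu^2<H-1$, we can pick a rational $\alpha=\alpha(v)>0$ such that $m=(v,\alpha\zeta)$ satisfies
\[
H-1\le\norm m^2\le H.
\]
Note that $\alpha^2\le1/\log_2n$. Let $M$ consist of $n$ independent copies of $m/\nu$. With high probability their sign vectors $\zeta$ are distinct. The dimension is $d=\exp(O(q^{95}))$.

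\emph{The \textsc{yes} case.} Let $x$ equal $1$ on the $k^2$ edges of the complete subgraph and $0$ elsewhere. With probability at least $4^{-kR}$, $v$ equals $1$ on all these edges. In that event $\norm{x-m}^2=\norm m^2-k^2\le\nu^2-1$. By a Chernoff bound, with high probability
\[
\OPT\ge\K_M(x/\nu)\ge\tfrac12n4^{-kR}\,\kappa(1-\nu^{-2})\ge\tfrac12n4^{-kR}\nu^{-2C}=n\exp(-O(q^{96})).
\]

\emph{The \textsc{no} case.} Fix any $x$. If $\norm{x-m}\le\nu$, then
\[
2\langle x,m\rangle\ge\norm x^2+k^2-2\ge2\norm x\sqrt{k^2-2}.
\]
So $x\ne0$, and the unit vector $x/\norm x=(X,y)$ has inner product at least $3k/4$ with $m$. Thus $\langle X,v\rangle\ge k/2$ or $\alpha\langle y,\zeta\rangle\ge k/4$. By Lemma~\ref{lem:chaos} and Markov's inequality, the first event has probability at most
\[
\exp(-qkR/6+2kR)\le\exp(-q^{97}/7)\le1/n.
\]
By Hoeffding's inequality, conditioned on $v$, the second has probability at most $\exp(-k^2\log_2n/32)\le1/n$. So every unit ball contains $m/\nu$ with probability at most $2/n$. Fact~\ref{fact:vc}, applied to the box kernel, shows that with high probability every unit ball contains at most $O(d\log n)=\exp(O(q^{95}))$ points of $M$.

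\emph{Conclusion.} We have $\log^{0.99}n=\Theta(q^{96.03})$. So in the \textsc{yes} case, a factor $n/\exp(\log^{0.99}n)$ approximation has value at least $\exp(q^{96})$, and at least that many points lie within distance $1$ of it. Counting these points separates the two cases. Since $\log n=\Theta(N^{0.97})$, the total time is $\exp(O(N^{0.99}))$, contradicting Fact~\ref{fact:gap}.
\end{proof}

Several questions remain. We do not know whether Theorem~\ref{thm:box} follows from $\mathit P\ne\mathit{NP}$, or whether the exponent in Theorem~\ref{thm:dich} is optimal for $\beta>2$. Polynomial time for the Gaussian kernel is also open. Theorem~\ref{thm:alg} does limit how it could be ruled out for fixed $\epsilon$: a reduction from 3SAT running in time $\exp(N^{1-c})$, like those above, would itself refute randomized Almost-ETH.

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:alg}}

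\begin{proof}[Proof of Lemma~\ref{lem:step}]
The triangle inequality gives $T\le(\sqrt D+\sqrt t)^2\le4t$. Put $\theta=u/T$ and $y=t/T\in[1/4,1]$. Then
\[
\norm{x'-x^*}^2=(1-\theta)D+\theta t-\theta(1-\theta)T=D-u(1-y)-\theta(D-u)\le D\,\frac{1+y}2 .
\]
The concave function $y^{1/4}$ is at least $(1+y)/2$ at both ends of $[1/4,1]$, and hence on the whole interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $m_0$ be a data point nearest to $x^*$, and let $r=\norm{m_0-x^*}$. If $m_0$ is good, the algorithm always succeeds. So assume it is bad, which implies $r>0$.

\emph{Bad points.} If $\norm{x-m}\le(1+\frac\delta{2L})\norm{x^*-m}$ for all $m\in M$, then \eqref{eq:steep} gives $G(x)\ge e^{-\delta}G(x^*)$, and $x$ is good. So for each bad $x$, some $m$ violates this inequality. For that $m$, the triangle inequality gives
\begin{equation}\label{eq:bad}
\norm{x-x^*}>\frac\delta{2L}\norm{x^*-m}\ge\frac{\delta r}{2L}.
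\end{equation}
Let $m_1$ be such a point for $x=m_0$. Then $r\le\norm{x^*-m_1}<2Lr/\delta$, and $r<\norm{m_0-m_1}\le3Lr/\delta$.

\emph{A guided walk.} Consider the version of the algorithm that stops at the first good point and chooses $b_i,e_i$ with knowledge of $x^*$. Write $D_i=\norm{x_i-x^*}^2$ and $t_i=\norm{x^*-a_i}^2$. It takes $b_i=1$ exactly when $T_i>t_i$, and takes $e_i$ so that $u_i\in(D_{i-1}/2,D_{i-1}]$.

By induction, $D_{i-1}\le r^2\le t_i$. So whenever $b_i=1$ we have $T_i>u_i$, the walk moves, and Lemma~\ref{lem:step} applies. Thus $D_i$ is non-increasing and $e_i$ is non-decreasing. By \eqref{eq:bad}, $1\le2^{e_i}\le2(3L/\delta)^2(2L/\delta)^2$, so $0\le e_i\le J$. By \eqref{eq:steep} and Lemma~\ref{lem:step},
\begin{equation}\label{eq:ratio}
\frac{g_{a_i}(t_i)}{g_{a_i}(T_i)}\le\min\big\{4^L,\,(D_{i-1}/D_i)^{4L}\big\}.
\end{equation}
This also holds when $b_i=0$, since the left side is then at most $1$.

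\emph{Change of measure.} A run of the guided walk is determined by its samples $\mathbf a=(a_1,\dots,a_j)$, where $1\le j\le\tau$. Let $\mathcal S$ be the set of runs that end at a good point, and $\mathcal F$ the set of runs that are still bad after $\tau$ steps. Every sequence in $M^\tau$ has exactly one prefix in $\mathcal S\cup\mathcal F$. So both
\[
P(\mathbf a)=\prod_{i\le j}p_{x_{i-1}}(a_i)\qquad\text{and}\qquad P^*(\mathbf a)=\prod_{i\le j}p_{x^*}(a_i)
\]
are probability distributions on $\mathcal S\cup\mathcal F$. In any run, $x_0,\dots,x_{j-1}$ are bad. Use the first bound of \eqref{eq:ratio} for $i=j$, the second for $i<j$, and then \eqref{eq:bad}:
\[
\frac{P^*(\mathbf a)}{P(\mathbf a)}=\prod_{i\le j}\frac{G(x_{i-1})}{G(x^*)}\cdot\frac{g_{a_i}(t_i)}{g_{a_i}(T_i)}\le(1-\delta)^j\,4^L\Big(\frac{D_0}{D_{j-1}}\Big)^{4L}\le(1-\delta)^jB.
\]
Therefore $P^*(\mathcal F)\le e^{-\delta\tau}B\le1/2$, and $P(\mathcal S)\ge P^*(\mathcal S)/B\ge1/(2B)$.

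\emph{Removing the guidance.} Line 1 of the algorithm has $2^\tau\binom{\tau+J}{\tau}\le2^{2\tau+J}$ outcomes. For each $\mathbf a\in\mathcal S$, at least one outcome agrees with the guided choices along $\mathbf a$. Given that outcome, the samples begin with $\mathbf a$ with probability $P(\mathbf a)$, and then the algorithm visits a good point. These events are disjoint for different $\mathbf a$, so summing over $\mathcal S$ proves the lemma.
\end{proof}

\subsection{Proofs for Section~\ref{sec:steep}}

As a function of $\mu^2$, $I$ has second derivative at least $1/6$. Since $I'(\rho)=\artanh\rho$, its first derivative at $\rho^2$ is $\lambda/2$. Hence
\begin{equation}\label{eq:I}
I(\mu)\ge I(\rho)+\frac\lambda2(\mu^2-\rho^2)+\frac1{12}(\mu^2-\rho^2)^2 .
\end{equation}
Taking $\mu=0$ shows that $I(\rho)\le\lambda\rho^2/2$.

\begin{proof}[Proof of Lemma~\ref{lem:major}]
Let $\gamma$ be the power of $1/2$ in $[2s^{1-\beta},4s^{1-\beta})$, and let $\ell=s/(8\gamma)$. This is an integer in $(s^\beta/32,s^\beta/16]$. By searching a grid of spacing $e^{-O(s)}$ in $(0,e^{Cs}]$, we find a rational $t$ with
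\[
\kappa(t)\ge e^{-Cs}/2,\qquad\kappa((1+\gamma)t)\le2e^{-s}\kappa(t).
\]
Indeed, the grid point just below the value promised by $\beta$-steepness satisfies these bounds without the factors of $2$, so approximate evaluation of $\kappa$ suffices.

Put $U=(1+2\gamma)t$ and $W(u)=\kappa((1-u)U)e^{-\ell u}$ for $u\in[0,1]$. Choose $\rho^2$ among the multiples of $1/\ell$ to maximize $W$ up to a factor $2$. Rounding $u$ up to such a multiple loses at most a factor $e$, so
\begin{equation}\label{eq:W}
W(u)\le6W(\rho^2)\qquad\text{for all }u\in[0,1].
\end{equation}
At $u=1-t/U\le2\gamma$ this gives $W(\rho^2)\ge\kappa(t)e^{-s/4}/6$. As $W(\rho^2)\le e^{-\ell\rho^2}$, we get $\rho^2=O(s/\ell)=O(\gamma)$. Also $\rho^2\ge\gamma/2$, since otherwise $(1-\rho^2)U\ge(1+\gamma)t$ and $W(\rho^2)\le2e^{-s}\kappa(t)$. Thus $\rho^2=\Theta(s^{1-\beta})$ and $\lambda=1+o(1)$.

Choose an integer $d$ with $|\lambda d/2-\ell|\le1$, and a rational $h$ with $(1-1/\ell)U\le h^2d\le U$. Let $\kappa_0=\kappa((1-\rho^2)U)$, so that $\kappa(h^2d(1-\rho^2))\ge\kappa_0$. Since $dI(\rho)\le\ell\rho^2+1$,
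\[
V\ge W(\rho^2)/e\ge\kappa(t)e^{-s/4}/17\ge e^{-O(s)}.
\]
It remains to prove \eqref{eq:major}. If $h^2y>U$, then $\kappa(h^2y)\le2e^{-s}\kappa(t)\le Ve^{-s/2}$. Otherwise, \eqref{eq:W} at $u=1-h^2y/U$ gives
\[
\kappa(h^2y)\le6\kappa_0\exp\big(-\ell\,(h^2y/U-(1-\rho^2))\big).
\]
Here $y/d\le2$ and $|h^2y/U-y/d|\le2/\ell$. Replacing $h^2y/U$ by $y/d$, and then $\ell$ by $\lambda d/2$, changes the exponent by at most $4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $P_x$ be the distribution on the cube with density $e^{\lambda\langle x,m\rangle}/\prod_i\cosh(\lambda x_i)$ relative to the uniform one. Its coordinates are independent, with means $\mu_i=\tanh(\lambda x_i)$. Since $Q$ is multilinear, the mean of $Q(m/\rho)$ is $Q(\mu/\rho)$. Each coordinate occurs in $O(1)$ terms of $Q$, so changing it moves $Q(m/\rho)$ by $O(\rho^{-2})$. As $d=\Theta(N)$ and $\rho^4d=\Theta(s^{2-\beta})$, McDiarmid's inequality gives
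\begin{equation}\label{eq:mcd}
P_x\big[\,|Q(m/\rho)-Q(\mu/\rho)|\ge\epsilon_0N/4\,\big]\le e^{-\Omega(s^{2-\beta})}.
\end{equation}

\emph{The \textsc{yes} case.} Take $z\in\{\pm1\}^d$ with $Q(z)=c_\varphi$ and let $x=\rho z$, so that $\mu=\rho z$. Let $Z$ be the event $\rho d\le\langle z,m\rangle<\rho d+2$. It says that a binomial variable equals the ceiling of its mean, so $P_x(Z)=\Omega(d^{-1/2})$. By \eqref{eq:mcd}, also $P_x(Z\cap A)=\Omega(d^{-1/2})$.

On $Z$ we have $\norm{x-m}^2\le d(1-\rho^2)$, so the kernel value is at least $\kappa_0$. Also on $Z$, the density of the uniform distribution relative to $P_x$ is
\[
\cosh(\lambda\rho)^de^{-\lambda\rho\langle z,m\rangle}\ge e^{-dI(\rho)-2\lambda\rho}.
\]
Hence $F(x)=\Omega(V/\sqrt d)$.

\emph{The \textsc{no} case.} Fix any $x$. By \eqref{eq:major},
\[
F(x)\le O(\kappa_0)\,P_x(A)\prod_{i=1}^d\cosh(\lambda x_i)e^{-\frac\lambda2(x_i^2+\rho^2)}+Ve^{-s/2}.
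\]
We have $\log\cosh(\lambda x_i)=\lambda x_i\mu_i-I(\mu_i)\le\frac\lambda2(x_i^2+\mu_i^2)-I(\mu_i)$. Together with \eqref{eq:I}, this yields
\begin{equation}\label{eq:no}
F(x)\le O(V)\,P_x(A)\exp\Big(-\frac1{12}\sum_i(\mu_i^2-\rho^2)^2\Big)+Ve^{-s/2}.
\end{equation}
Let $z\in\{\pm1\}^d$ be a sign vector of $\mu$, and let $\xi=\mu/\rho-z$. Then $\sum_i(\mu_i^2-\rho^2)^2\ge\rho^4\norm\xi^2$. Since each coordinate occurs in $O(1)$ terms, $|Q(z+\xi)-Q(z)|=O(\sqrt d\norm\xi+\norm\xi^2)$. As $Q(z)\le c_\varphi-\epsilon_0N$, there is a constant $\eta>0$ such that $\norm\xi^2\le\eta d$ implies $Q(\mu/\rho)\le c_\varphi-3\epsilon_0N/4$. In that case $P_x(A)\le e^{-\Omega(s^{2-\beta})}$ by \eqref{eq:mcd}. If instead $\norm\xi^2>\eta d$, the exponential factor in \eqref{eq:no} is at most $e^{-\eta\rho^4d/12}$. Either way the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
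Let $\psi(y)=\log\kappa(e^y)$ and $\ell_s=\log(1+s^{1-\beta'})\ge s^{1-\beta'}/2$. For large $s$ we have $L_\kappa(e^s)>2s^{\beta'}$. So there are $y<y'$ with
\[
\max\{\psi(y),-s\}-\max\{\psi(y'),-s\}>2s^{\beta'}(y'-y).
\]
The left side is positive and at most $s$. Hence $\psi(y)>-s$, $y'-y\le\ell_s$, and $\psi(y)-\psi(y')>2s^{\beta'}(y'-y)$. By concavity,
\[
\psi(y+\ell_s)\le\psi(y)-s\qquad\text{and}\qquad\psi(y+3\ell_s)\le-3s.
\]
So $t=e^y$ satisfies both inequalities in the definition of a $\beta'$-steep kernel.

Let $y_s=\sup\{y:\psi(y)\ge-s\}$. The second bound above shows that $y_s$ is finite and $y_{2s}\le y_s+3s^{1-\beta'}$. Summing along $s,2s,4s,\dots$ shows that $y_s$ stays bounded, so $\kappa$ has bounded support. In particular, $t$ is bounded above. It is also bounded away from zero for large $s$, because $\kappa(2t)\le e^{-s}$ and $\kappa$ is positive near zero.
\end{proof}

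\subsection{Proofs for Section~\ref{sec:box}}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $\rho=q^{-5}$. A random partial assignment $\omega$ treats the variables independently. It sets each to $0$ or to $1$ with probability $\rho/(1+2\rho)$ apiece, and otherwise leaves it unset. We identify $\omega$ with a subset of $[N]\times\{0,1\}$, and call it \emph{valid} if no clause has all its literals set to false. The probability that $\omega$ agrees with a given full assignment is
\[
\pi=\Big(\frac{1+\rho}{1+2\rho}\Big)^N\ge e^{-\rho N}.
\]
Let $\nu=\lceil2k/\pi\rceil$, and label the $2\nu$ vertices by independent copies of $\omega$. Join a left and a right vertex if both are valid and they give no variable opposite values.

In the \textsc{yes} case, with high probability at least $k$ vertices on each side agree with a fixed satisfying assignment. These span a complete subgraph. From now on we consider the \textsc{no} case.

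\emph{Step 1: small sets of literals.} Let $S\subseteq[N]\times\{0,1\}$ with $|S|\le N$. We claim that
\begin{equation}\label{eq:small}
\nu\cdot\Pr[\omega\text{ is valid and }\omega\subseteq S]\le e^{-g},
\end{equation}
for some $g=\Theta(\rho^3N)=\Theta(q^{85})$ that does not depend on $S$. Let $N_j$ count the variables with exactly $j$ values in $S$. Then $N_2\le N_0$, and
\[
\Pr[\omega\subseteq S]=\pi\,\frac{(1+2\rho)^{N_2}}{(1+\rho)^{N_0+N_2}}\le\pi\Big(\frac{1+2\rho}{(1+\rho)^2}\Big)^{N_0}\le\pi e^{-\rho^2N_0/4}.
\]
Since $\nu\pi\le3k$, this proves \eqref{eq:small} if $N_0\ge\epsilon_0N/(4\Delta)$.

Otherwise $N_0+N_2\le\epsilon_0N/(2\Delta)$. Take a full assignment that agrees with $S$ on the variables having exactly one value in $S$. It violates at least $\epsilon_0N/2$ clauses that involve only such variables. Among these we can choose $\epsilon_0N/(6\Delta)$ clauses with no variable in common. Conditioned on $\omega\subseteq S$, each is falsified by $\omega$ independently with probability at least $(\rho/2)^3$. So $\omega$ is valid with conditional probability $e^{-\Omega(\rho^3N)}$, which proves \eqref{eq:small}.

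\emph{Step 2: left vertices.} Let $t=\lceil2N/g\rceil=O(q^{15})$. By \eqref{eq:small}, the probability that some $S$ with $|S|\le N$ contains the labels of $t$ valid left vertices is at most $4^Ne^{-gt}=o(1)$. Fix left labels for which this does not happen. Then any $t$ valid left vertices have a union $S$ with $|S|>N$. Their common neighbors are valid and lie inside $\{(i,b):(i,1-b)\notin S\}$, a set of size $2N-|S|<N$. Invalid vertices have no neighbors. So by \eqref{eq:small}, any $t$ left vertices have at most $e^{-g}$ common neighbors in expectation.

\emph{Step 3: right vertices.} Fix a set $Y$ of $w_1=q^{18}$ left vertices. The expected number of right vertices with at least $t$ neighbors in $Y$ is at most $2^{w_1}e^{-g}\le e^{-g/2}$. The right labels are independent, so the probability of having $r$ such vertices is at most $e^{-gr/2}$. Take $r=\lceil4w_1(\log\nu)/g\rceil=O(q^{28})$. A union bound over the at most $\nu^{w_1}$ sets $Y$ shows that, with high probability, each has fewer than $r$ such vertices.

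Every $w_1\times w$ subgraph then has at most $tw+rw_1$ edges, so its density is at most $t/w_1+r/w=O(q^{-3})$. Averaging over left subsets of size $w_1$ gives the same density bound for $w\times w$ subgraphs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
Let $\eta=1/(4q^2w)$. Call a row or column of $X$ \emph{heavy} if its squared norm exceeds $\eta$. There are at most $1/\eta$ of each. Write $X=X_1+X_2+X_3$, where $X_1$ holds the heavy rows and $X_2$ holds the remaining entries of the heavy columns.

By Cauchy--Schwarz, $\norm{X_1^\top\sigma}^2\le1/\eta$ for every $\sigma$. Averaging over $\sigma'$ and using $\cosh u\le e^{u^2/2}$ gives
\[
\E\,e^{q\sigma^\top X_1\sigma'}\le e^{q^2/(2\eta)}=e^{2q^4w}.
\]
The same bound holds for $X_2$ by symmetry.

We claim that the largest singular value $\theta$ of $X_3$ is at most $1/(2q)$. Suppose not, and let $y,z$ be corresponding unit singular vectors. From $\theta y=X_3z$ we get $y_i^2\le\eta/\theta^2\le1/w$ for all $i$. Likewise $z_j^2\le1/w$ for all $j$. So $(y_i^2)_i$ and $(z_j^2)_j$ are convex combinations of uniform distributions on sets of size $w$. By Cauchy--Schwarz and the assumption on $E$,
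\[
\theta^2=(y^\top X_3z)^2\le\sum_{(i,j)\in E}y_i^2z_j^2<\frac1{4q^2},
\]
a contradiction.

Since $\cosh u\le e^{u^2/2}$, replacing first $\sigma'$ and then $\sigma$ by a standard Gaussian vector can only increase $\E\,e^{q\sigma^\top X_3\sigma'}$. If $\theta_1,\theta_2,\dots$ are the singular values of $X_3$, we obtain
\[
\E\,e^{q\sigma^\top X_3\sigma'}\le\prod_j(1-q^2\theta_j^2)^{-1/2}\le\exp\Big(q^2\sum_j\theta_j^2\Big)\le e^{q^2}.
\]
Finally, by convexity, $e^{\frac q3\sigma^\top X\sigma'}\le\frac13\sum_{i=1}^3e^{q\sigma^\top X_i\sigma'}$. Taking expectations completes the proof.
\end{proof}

\end{document}
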